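# Sharp thresholds for coarse-to-fine precision control in simulation-based optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation can be saved, in the worst case, by optimization algorithms that begin with coarse simulations and only ever tighten the solver tolerance. We assume that the cost function on $\mathbb R^n$ is bounded below and has a Lipschitz gradient, and that a simulation with error $\varepsilon$ requires work $\varepsilon^{-\gamma}$. The dimension is fixed, and convexity is not assumed. At fixed precision, coordinate search reaches gradient norm $\eta$ in $O(H)$ simulations, where $H$ is proportional to $\eta^{-2}$.

For $n\ge2$, we prove that a coarse-to-fine algorithm can reduce the total work to that of $H^{o(1)}$ such simulations if and only if $\gamma\ge(n-1)/2$. We prove that a randomized coarse-to-fine algorithm saves a power of $H$ if $\gamma>(2n-3-\sqrt{8n-7})/4$, and that this condition is also necessary for $n\ge13000$. No power of $H$ can be saved in this way if $n\ge21$ and $\gamma\le1$. In contrast, an algorithm that may return to coarse tolerances needs only polylogarithmic expected work if $\gamma>n/4$. For every $n\ge53$ there is a range of $\gamma$ in which the coarse-to-fine restriction alone costs a factor $H^{1-o(1)}$.

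*Keywords:* Optimization; Adaptive precision; Pattern search; Worst-case complexity

## 1. Introduction

In simulation-based design, the cost function is computed by a numerical solver whose running time grows as its tolerance is reduced. A standard remedy is to start with a loose tolerance and to tighten it during the optimization [7]. Wetter and Polak [13] built this principle into pattern search. They proved convergence although the approximating cost functions may be discontinuous, and observed savings of up to a factor of four in a building design problem.

This leaves two questions. How much could the best rule for tightening the tolerance save? Is anything lost by never loosening it again?

Precision schedules have been optimized for given methods in [8,9,12]. For convex problems, Paing and Jacot [6] show that an entire optimization can be as cheap as one accurate gradient evaluation, and they ask about the nonconvex case. For exact evaluations, the complexity of finding stationary points in fixed dimension was studied in [2,3,10]. Zhou, Liu and Suzuki [14] and Ou, Paudice and Wang [5] recently showed that the rate of gradient descent is optimal for $n\ge7$ and, up to logarithms, for $n\ge6$, respectively. Those results charge the same price for every evaluation.

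In this paper, a simulation with error $\varepsilon$ requires work $\varepsilon^{-\gamma}$, in units in which fixed precision search needs work $O(H)$. For smooth unconstrained problems, we show that coarse-to-fine algorithms have two thresholds:

$$\gamma_*(n)\triangleq\frac{2n-3-\sqrt{8n-7}}4\qquad\text{and}\qquad\frac{n-1}2 .\tag{1}$$

Above the first, a power of $H$ can be saved. At or below it, no power can be saved, provided that $n\ge13000$; we have not optimized this number. A stronger explicit condition gives the same conclusion in smaller dimensions. The second threshold is exact for every $n\ge2$: work $H^{o(1)}$ is attainable if and only if $\gamma\ge(n-1)/2$. We also show that polylogarithmic work is attainable for all $\gamma>n/4$ once the tolerance may be loosened.

Several of our tools come from work on exact evaluations. We adapt the cutting procedure of [2,3]. Sampling, descending and then exploring a low component is due to [5], and builds on Aldous [1]. Descent paths hidden in nested rooms appear in [5,14], and [5] also spreads the exit of a room over a wall. What we add is an algorithm that does all its coarse sampling in advance, and cost functions that force the tolerance down in successive stages. The two meet at $\gamma_*(n)$.

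## 2. Nomenclature

### 2.1. Conventions

(1) Elements of vectors are denoted by superscripts. We call $z^1$ the *time* of $z\in\mathbb R^n$ and also write $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$.

(2) The norm is Euclidean, $e_i$ is the $i$th unit vector, and $\Pi_K$ is the projection onto a closed convex set $K$.

(3) A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

(4) Positive constants $c,C$, and those in $O(\cdot)$, may depend on $n$, $\gamma$ and fixed auxiliary exponents. They do not depend on the large parameters $H$ and $T$.

## 3. Minimization problem

Let $n\ge2$ and $\eta>0$. We seek $x\in\mathbb R^n$ with $\|\nabla f(x)\|\le\eta$.

**Assumption 3.1.** *For known $L,\Gamma,\gamma>0$:*

1. *$f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $f(0)-\inf f\le\Gamma$.*
2. *A query $(x,\varepsilon)$, with tolerance $\varepsilon>0$, returns $f^*(\varepsilon,x)$, where $|f^*(\varepsilon,x)-f(x)|\le\varepsilon$. The functions $f^*(\varepsilon,\cdot)$ may be discontinuous.*
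3. *This query requires work $(L\varepsilon/\eta^2)^{-\gamma}$. Other computation is not counted.*

For example, time stepping of order $p$ corresponds to $\gamma=1/p$. We measure lengths in units of $\eta/L$ and values in units of $\eta^2/L$. Then $L=\eta=1$, a query requires work $\varepsilon^{-\gamma}$, and
$$f(0)-\inf f\le H\triangleq L\Gamma/\eta^2 .$$

**Definition 3.2.** *An algorithm chooses its queries and output as measurable functions of earlier answers and a random seed. It is* coarse-to-fine *if its tolerances are nonincreasing. We denote by $W(H)$ the infimum of the worst-case expected work over algorithms that succeed with probability at least $2/3$ on every instance. We denote by $W^\downarrow(H)$ the same infimum over coarse-to-fine algorithms.*

Algorithm 5.1 of [13], with any stopping rule, is coarse-to-fine. We set
$$\nu\triangleq\frac{n-1}2-\gamma,\qquad \mu\triangleq\frac{n-1}{2\nu}=1+\frac\gamma\nu\quad(\text{if }\nu>0).$$
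Solving the quadratic inequality $\nu(2\nu-1)\ge n-1$ shows that, for $\nu>0$,
$$\gamma\le\gamma_*(n)\iff\mu\le\nu-\tfrac12 .\tag{2}$$

## 4. Construction of cost functions and their approximations

We first construct the functions used in the lower bounds.

### 4.1. Envelopes of paraboloids

A *center* is a pair $(z,v)\in\mathbb R^n\times\mathbb R$. For a nonempty compact set $Z$ of centers, we define, following Lasry and Lions [4],
$$\psi_Z(\xi)\triangleq\min_{(z,v)\in Z}\{v+\|\xi-z\|^2\},\qquad f_Z(x)\triangleq\max_\xi\{\psi_Z(\xi)-2\|\xi-x\|^2\}.$$
The maximand plus $\|\xi\|^2$ is concave in $\xi$. Hence there is a unique *maximizer* $\xi_Z(x)$. A center of $Z$ is *active* at $\xi$ if it attains the minimum. A center *undercuts* $Z$ at $\xi$ if $v+\|\xi-z\|^2<\psi_Z(\xi)$.

**Lemma 4.1.** *Let $Z'\subset Z$ be nonempty and compact.*

1. *$f_Z$ is $4$-smooth. With $\xi=\xi_Z(x)$, the gradient $\nabla f_Z(x)=4(\xi-x)$ is a convex combination of vectors $2(\xi-z)$ with $z$ active at $\xi$.*
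2. *If no center of $Z$ undercuts $Z'$ at $\xi_{Z'}(x)$, then $Z$ and $Z'$ give the same maximizer, value and gradient at $x$.*
3. *If $\psi_Z\ge\psi_{Z'}-d$, then $0\le f_{Z'}-f_Z\le d$ and $\|\xi_Z(x)-\xi_{Z'}(x)\|\le\sqrt d$.*

**Proof.** The function $f_Z(x)+2\|x\|^2$ is a maximum of affine functions, and hence convex. The function $f_Z(x)-2\|x\|^2$ is concave, because it is the partial maximum of the jointly concave function $(\psi_Z(\xi)-\|\xi\|^2)-\|\xi-2x\|^2$. Thus $f_Z$ is $4$-smooth. The rest of (1) follows from Danskin's theorem and the optimality of $\xi$.

The maximand for $Z$ is at most that for $Z'$. In (2), they agree at the maximizer of the latter. In (3), they differ by at most $d$, and the latter falls by at least $u^2$ at distance $u$ from its maximizer. □

### 4.2. Paths and rooms

Let $\kappa\triangleq1/100$. A *path* is a curve $P(t)=(t,p(t))$, $t\in[0,T]$, where $p$ is piecewise affine and $\kappa$-Lipschitz, and $p(0)=0$. A *room* with *start* $s$ and *exit* $e>s$ is a compact convex set $K$ such that
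$$P([s,e])\subset K\subset\{(t,y)\mid s\le t\le T,\ \|y-p(s)\|\le\kappa(t-s)\}.$$
Its *apex* is $P(s)$. If $\bar t$ is the largest time in $K$, its *length* is $\bar t-s$ and its *overhang* is $o=\bar t-e$. We require that $p$ be affine on $[e,e+4o]\subset[0,T]$, and that no room start in $(e,e+4o]$.

**Definition 4.2.** *The* landscape *$Z$ of a path and finitely many rooms consists of the centers $(P(t),-t)$ and, for each room $K$, the centers $(z,v_K(z))$ with $z\in K$, where $v_K(z)\triangleq z^1-2s+121$.*

Thus the path descends with time, while the floor of each room rises.

**Proposition 4.3.** *For $f=f_Z$ we have $f(0)-\inf f\le T$. If $\|\nabla f(x)\|\le1/4$, then $\|x-P(T)\|\le12$.*

**Proof.** All values $v$ are at least $-T$, and $(0,0)$ is a center. Hence $\inf f\ge-T$ and $f(0)\le0$.

Let $\xi=\xi_Z(x)$, and let $r$ be its distance to the path, attained at $P(\sigma)$. Write the value of an active center $z$ as $-z^1+b$. Then $b=0$ for path centers and $b\ge121$ for room centers. Comparing $z$ with $P(\sigma)$, and using $z^1-\sigma\le\|\xi-z\|+r$, gives
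$$(\|\xi-z\|-\tfrac12)^2+b\le(r+\tfrac12)^2 .$$
In particular,
$$\|\xi-z\|\le r+1,\qquad|z^1-\sigma|\le2r+1.\tag{3}$$

Suppose that $r\le10$. Then only path centers are active. An active center other than $P(T)$ can be moved forward along the path, so its optimality gives $2(\xi^1-z^1)\le-1+22\kappa<-1/2$. Therefore $\|\nabla f(x)\|\le1/4$ forces $P(T)$ to be active. Then $\|x-P(T)\|\le11+1/16$.

Suppose now that $r>10$. We will find a point $w$ of the path such that
$$\langle\xi-z,\xi-w\rangle=\|\xi-z\|^2+\langle\xi-z,z-w\rangle\ge\tfrac16\|\xi-w\|\tag{4}$$
for every active $z$. This gives $\|\nabla f(x)\|\ge1/3$.

We use two optimality conditions. If $z$ is an active center of a room that contains $w$, then
$$\langle\xi-z,z-w\rangle\ge\tfrac12(z^1-w^1).\tag{5}$$
Next, the room center at an apex is never active, since the path center there has a smaller value. Thus every active $z$ with $z^1>0$ can be moved backward, along the path or toward its apex, in a direction $-(1,a')$ with $\|a'\|\le\kappa$. Its value grows at rate at most $1$, so
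$$\langle\xi-z,(1,a')\rangle\ge-\tfrac12.\tag{6}$$
Let $\tau=\max\{\sigma-4r,0\}$. We call a room active if it has an active center.

*Case 1: every active room has exit at least $\tau$.* Take $w=P(\tau)$, so that $\|\xi-w\|\le5.1r$. An active room that starts before $\tau$ contains $w$. For its active center, (3) and (5) bound the left side of (4) below by $0.95r$, which suffices.

Any other active center satisfies $z-w=(z^1-\tau)(1,a)$, with $\|a\|\le\kappa$ and $0\le z^1-\tau\le6.1r$. It lies within $2\kappa(z^1-\tau)$ of the path, so $\|\xi-z\|^2\ge0.77r^2$. By (3) and (6),
$$\langle\xi-z,z-w\rangle\ge-6.1r\left(\tfrac12+2\kappa(r+1)\right)\ge-0.44r^2 .$$
Hence (4) holds.

*Case 2: some active room has exit before $\tau$.* Let $K$ be an active room with the earliest exit $e$. Take $w=P(e)$ and $u=\sigma-e>4r$. Then $\|\xi-w\|\le1.26u$, and by (3) every active center satisfies
$$0.475u\le z^1-e\le1.525u.$$
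The overhang $o$ of $K$ is therefore at least $0.475u$, and all active centers have times in $(e,e+4o]$. It follows that every active room starts no later than $e$, and so contains $w$. For room centers, (5) bounds the left side of (4) below by $(z^1-e)/2$.

For an active path center $z$, the path is straight from $w$ to $z$. Thus (6) gives $\langle\xi-z,z-w\rangle\ge-(z^1-e)/2$. The active center of $K$ has value at least $-e$, so $\|\xi-z\|^2=\psi_Z(\xi)+z^1\ge z^1-e$. We again obtain the bound $(z^1-e)/2\ge0.23u$, which proves (4). □

### 4.3. Approximating cost functions

The *depth* in $K$ of a center $(z,v)$ with $z\in K$ is $v_K(z)-v$.

**Lemma 4.4.** *Suppose that $Z'$ contains the centers of $K$, and that a center $(z,v)$ of depth $d\ge0$ in $K$ undercuts $Z'$ at $\xi$. Then $\|\Pi_K\xi-z\|\le1+\sqrt d$.*

**Proof.** Let $\zeta=\Pi_K\xi$. We have $\|\xi-z\|^2\ge\|\xi-\zeta\|^2+\|\zeta-z\|^2$ and $\psi_{Z'}(\xi)\le v_K(\zeta)+\|\xi-\zeta\|^2$. Hence $\|\zeta-z\|^2\le v_K(\zeta)-v\le d+\|\zeta-z\|$. □

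The *content* of a room consists of the path centers with times in $(s,e]$ and the rooms that start in $(s,e)$. We set
$$d(K)\triangleq2\,\mathrm{length}(K)+121,\qquad\rho(K)\triangleq1+\sqrt{d(K)}.$$
All our landscapes will have the following properties.

1. The rooms form a tree under inclusion. Its root is $K_{\rm top}=\{(t,y)\mid0\le t\le T,\ \|y\|\le\kappa t\}$, with exit $T$.
2. The content of $K$ lies in $K$, and hence has depth at most $d(K)$. The rooms in it are the descendants of $K$.
3. Different children of $K$ are more than $4\rho(K)$ apart.
4. Each room has an *entrance*: a straight piece of the path, over an interval $(s,s')$ with $s'<e$, in which no room starts.

Let $Z^K$ consist of the path up to the start of $K$ and all rooms that start no later than $K$. For $\varepsilon\ge d(K_{\rm top})$, let $Z_\varepsilon=Z^{K_{\rm top}}$. For smaller $\varepsilon$, we obtain $Z_\varepsilon$ from $Z$ by deleting from each entrance the centers whose depth in that room is less than $\varepsilon$. We define
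$$f^*(\varepsilon,\cdot)\triangleq f_{Z_\varepsilon}.$$
By Lemma 4.1(3), the error is at most $\varepsilon$. These approximations are smooth, and the lower bounds below remain valid if queries also return their gradients.

## 5. Optimization algorithms

In this section, $F$ and $G$ are $2$-smooth sums of $f$ and known quadratics. A query to $f$ thus gives a computed value $F^*$ or $G^*$ with the same tolerance. A closed set $U$ is a *trap* for $(F,x)$ if $x\in U$ and $F>F(x)$ on $\partial U$. In particular, $\mathbb R^n$ is a trap.

The *$\varepsilon$-cells* are the closed cubes of the grid $\Delta\mathbb Z^n$, where $\Delta=\Delta(\varepsilon)$ is the largest power of two with $n\Delta^2\le4\varepsilon$. A point $y$ of a box with sides at most $\Delta$ can be rounded, coordinate by coordinate, to a random vertex $V$ with mean $y$. Then
$$\mathbb E\|V-y\|^2\le\varepsilon,\qquad\mathbb EF(V)\le F(y)+\varepsilon.\tag{7}$$

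To *improve* $x$ over a finite family of $\varepsilon$-cells, we query $x$ and all their vertices with tolerance at most $\varepsilon$. We move to the best vertex $v$ if $F^*(v)\le F^*(x)-2\varepsilon$, and otherwise stay at $x$. By (7), the resulting point $x'$ satisfies
$$F(x')\le F(x),\qquad F(x')\le\min_QF+5\varepsilon\quad\text{for each cell }Q\text{ of the family}.\tag{8}$$

### 5.1. Polling and cutting

The first procedure is one step of coordinate search with sufficient decrease; see [11,13]. Let $h_*\triangleq1/(48n)$.

**Lemma 5.1 (Poll).** *With $2n+1$ queries of constant tolerance, one can either certify $\|\nabla F(x)\|\le1/2$ or find $y$ with $F(y)\le F(x)-h_*$. The point $y$ lies in every trap for $(F,x)$.*

**Proof.** Let $\Delta=1/(12\sqrt n)$. Query $x$ and $x\pm\Delta e_i$ with tolerance $\Delta^2/2$. If some $y$ has $F^*(y)\le F^*(x)-4\Delta^2$, the true decrease is at least $3\Delta^2=h_*$. The derivative at $x$ toward $y$ is then at most $-2\Delta$. Hence $F\le F(x)$ on the segment, which cannot leave a trap. Otherwise $F(x\pm\Delta e_i)>F(x)-5\Delta^2$ for all $i$, so $|\partial_iF(x)|\le6\Delta$. □

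**Lemma 5.2 (Cut).** *Let $h\ge1$, $\theta\in(0,1)$ and $\nu_\theta\triangleq\nu+\theta(\gamma+(n-1)/2)\ne0$. There is a deterministic coarse-to-fine procedure, with work $O(1+h^{\nu_\theta})$ and first tolerance $\varepsilon_*=c(64h)^{1-\theta}$, that returns either*

1. *a point $y$ with $F(y)\le F(x)-h$, having used only the tolerance $\varepsilon_*$; or*
2. *a point $y$ with $\|y-x\|\le32\sqrt n\,h$ and $\|\nabla F(y)\|\le1/2$.*

**Proof.** We maintain a box $X$. When its longest side is $b$, we use the tolerance $\varepsilon=cb^{1-\theta}$ and grids of spacing at most $\Delta(\varepsilon)$.

Initially, $X$ is the cube of side $64h$ centered at $x$. Query $x$ and a grid on each face. If a grid point has computed value at most $F^*(x)-h-2\varepsilon$, return it. Otherwise (7) gives $F>F(x)-2h$ on $\partial X$, for small $c$. Thus, with $\sigma=1/16$,
$$F(y)+\sigma\|y-x\|>F(x)\qquad\text{for all }y\in\partial X.\tag{9}$$

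To shrink $X$, query $x$ and grids on the two cross-sections that divide its longest side into thirds. Let $z$ minimize $F^*(z)+\sigma\|z-x\|$ over these grids. Set $x'=z$ if the minimum is at most $F^*(x)-2\varepsilon$, and $x'=x$ otherwise. Then $F(x')+\sigma\|x'-x\|\le F(x)$. By the triangle inequality, (9) holds for $x'$, and every grid point $v$ satisfies
$$F(v)+\sigma\|v-x'\|\ge F(x')-4\varepsilon.$$

One cross-section is at distance at least $b/6$ from $x'$. For $y$ on it, rounding gives $\mathbb E\|V-x'\|\le\|y-x'\|+3\varepsilon/b$. As long as $b\ge1/(8\sqrt n)$ and $\sigma\le1$, it follows from (7) that $F(y)+\sigma\|y-x'\|>F(x')-C\varepsilon$. Cut $X$ there, keep the part containing $x'$, and add $6C\varepsilon/b$ to $\sigma$. This restores (9).

Every $n$ steps multiply $b$ by at most $2/3$. The increments $6Ccb^{-\theta}$ are therefore dominated by a geometric series, and $\sigma\le1/4$ throughout if $c$ is small. Stop when $b<1/(8\sqrt n)$. By (9), $F+\sigma\|\cdot-x\|$ has an interior minimizer in $X$, at which $\|\nabla F\|\le1/4$. Since $X$ has diameter at most $1/8$, we get $\|\nabla F(x)\|\le1/2$.

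Each step requires work $O((b/\sqrt\varepsilon)^{n-1}\varepsilon^{-\gamma})=O(b^{\nu_\theta})$. Summing gives the stated bound. □

### 5.2. Sampling and filling

Given $h_*\le h_0<h_1<\dots<h_J$, we define for $j\ge1$
$$\varepsilon_j=h_{j-1}/11,\qquad R_j=2^{j+4}\max\{1,h_j\},\qquad\lambda_j=h_j/R_j^2 .$$
The penalty $\lambda_j\|\cdot-x\|^2$ is $2^{-j}$-smooth. Within distance $4R_j$ of $x$, its gradient has norm at most $2^{-j-1}$. In particular, adding one penalty per level to $f$ gives a $2$-smooth function.

Let $U$ be a trap for $(F,x)$ that is a union of $\varepsilon_j$-cells, and let $G=F+\lambda_j\|\cdot-x\|^2$. Then
$$G(y)\le F(x)\ \text{ and }\ \|y-x\|>R_j\quad\Longrightarrow\quad F(y)\le F(x)-h_j.\tag{10}$$
Let $\mathcal Q$ be the set of $\varepsilon_j$-cells that meet the closed ball of radius $R_j$ about $x$. They lie within $2R_j$ of $x$, and their number is
$$N_j=O\big((2^jh_j/\sqrt{h_{j-1}})^n\big).$$

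*Sample* draws $M_j$ cells from $\mathcal Q$, independently and uniformly. It improves $x$, for the function $G$, over the drawn cells contained in $U$, and returns the resulting point $x'$.

*Fill* starts from a point $y\in U$ with $G(y)\le G(x')-h_{j-1}$, and may use any tolerance at most $\varepsilon_j$. If $\|y-x\|>R_j$, it returns $y$. Otherwise it examines a cell of $U$ containing $y$, and then every cell of $U$ that touches an accepted cell. A cell is *accepted* if some vertex $v$ has $G^*(v)\le G^*(y)+3\varepsilon_j$. If a cell outside $\mathcal Q$ is accepted, Fill stops and returns this vertex. Otherwise it returns the union $U'$ of the accepted cells.

**Lemma 5.3.** *Fill returns either a point of $U$ at which $F\le F(x)-h_j$, or a trap $U'\subset U$ for $(G,y)$. It accepts at most $Y_j+1$ cells and makes $O(Y_j+1)$ queries, where $Y_j$ is determined by the sample and $\mathbb EY_j\le N_j/M_j$.*

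**Proof.** By (7), the first cell is accepted, and $G>G(y)$ on every rejected cell. The same inequality holds on $\partial U$, so $U'$ is a trap. Each accepted cell has a vertex $v$ with
$$G(v)\le G(y)+5\varepsilon_j\le G(x')-6\varepsilon_j.$$
Together with (10), this proves the first assertion.

By (8), $G(v)$ is also smaller than the minimum of $G$ on every drawn cell in $U$. Let $Y_j$ count the cells of $\mathcal Q$ in $U$ whose minimum has this property. Order the cells of $\mathcal Q$ in $U$ by their minima. The $i$th is counted only if none of the first $i$ is drawn. Hence $\mathbb EY_j\le\sum_{i=1}^{N_j}(1-i/N_j)^{M_j}\le N_j/M_j$. □

### 5.3. Precision control algorithms

The first algorithm takes all its samples while coarse simulations are still allowed. It uses them only after the tolerance has been tightened.

**Algorithm 5.4 (Coarse-to-fine).**

**Data.** $\nu\ge1$ and a small $\theta>0$. Set $h_0=H^{(1-\theta)/\nu_\theta}$, $h_j=H^{\theta j}h_0$ and $M_j=\lceil H^{1-\theta}h_{j-1}^\gamma\rceil$. Let $J$ be the first index with $h_J>H$.

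**Step 0.** Set $G_{J+1}=f$, $x_J=0$ and $U=\mathbb R^n$.

**Step 1.** For $j=J,\dots,1$, set $G_j=G_{j+1}+\lambda_j\|\cdot-x_j\|^2$. Apply Sample at level $j$ to $(G_{j+1},x_j)$ with tolerance $\varepsilon_j$, and call the result $x_{j-1}$.

**Step 2.** Apply Cut to $(G_1,x_0,h_0)$. In its second alternative, output its point and stop. Otherwise call the point $y$ and keep the tolerance $\varepsilon_*$.

**Step 3.** For $j=1,2,\dots$, apply Fill at level $j$ from $y$ with tolerance $\varepsilon_*$. If it returns a point, replace $y$ by that point. If it returns a trap $U'$, go to Step 4.

**Step 4.** Subdivide $U'$ into $\varepsilon'$-cells, where $\varepsilon'=\min\{\varepsilon_j,H^{1-\theta}\}$. Improve $y$ over them, for $G_j$, with tolerance $\varepsilon_*$.

**Step 5.** Repeat Poll for $G_j$ until it certifies a small gradient, and output that point.

The second algorithm is recursive and returns to coarse tolerances.

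**Algorithm 5.5 (Two-way).**

**Data.** A level $j$, a function $F$, a point $x$ and a trap $U$ for $(F,x)$. We use $h_0=h_*$ and $M_j=\lceil\sqrt{N_j}\rceil$. The output is a point labeled *decrease* or *stationary*.

**Step 0.** If $j=0$, return the result of Poll.

**Step 1.** Form $G$ and obtain $x'$ from Sample. Call level $j-1$ on $(G,x',U)$ to obtain $y$.

**Step 2.** If $\|y-x\|>R_j$, return $y$ as a decrease. Otherwise, if $y$ is labeled stationary, return it with this label.

**Step 3.** Apply Fill from $y$. If it gives a point, return that point as a decrease.

**Step 4.** Improve $y$ over the cells of $U'$, for $G$, to obtain $y'$. Return the result of level $j-1$ on $(G,y',U')$.

In Algorithm 5.5, all queries made at level $j\ge1$ have tolerance $\varepsilon_j$.

## 6. Complexity results

### 6.1. Upper bounds

The algorithms in this subsection succeed on every run.

**Theorem 6.1.** *For $n\ge2$ and $\gamma>0$:*

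1. *$W^\downarrow(H)=O(H)$.*
2. *$W^\downarrow(H)=O(1)$ if $\nu<0$. If $\nu\ge0$, then $W^\downarrow(H)=O(H^{\nu+\delta})$ for every $\delta>0$.*
3. *If $\gamma>\gamma_*(n)$, then $W^\downarrow(H)=O(H^{1-\theta})$ for some $\theta>0$.*

**Proof.** For (1), repeat Poll. For (2), apply Cut to $f$ at $0$, with $h=2H$ and small $\theta$. Its first alternative is impossible.

If $\nu<1$, then (3) follows from (2). Otherwise we use Algorithm 5.4. For large $H$, the tolerance $\varepsilon_*$ is at most $\varepsilon_1$ and $\varepsilon'$, and exceeds the tolerance of Poll. The algorithm is therefore coarse-to-fine.

A point passed to level $j$ in Step 3 satisfies $G_j(y)\le G_j(x_{j-1})-h_{j-1}$, as Fill requires. At level $J$, Fill cannot return a point, because $h_J>H$. Hence a trap is found.

We have $\|x_{i-1}-x_i\|\le2R_i$ and $R_{i+1}\ge2R_i$. Also $32\sqrt n\,h_0\le R_1$ for large $H$. The output of Step 2 or Step 5 thus lies within $4R_i$ of $x_i$ for every penalty in use. These penalties change the gradient by at most $1/2$ in total, so $\|\nabla f\|\le1$ there.

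Steps 1 and 2 require work $O(H^{1-\theta})$, since $J\le1+1/\theta$. Step 5 does too: it stays in $U'$, where by (8) the remaining decrease is at most $5\varepsilon'$.

It remains to bound Steps 3 and 4. In the following exponents, $O(\theta)$ has a constant that depends only on $n$ and $\gamma$. Since $h_{j-1}\le H$,
$$\mathbb EY_j=O\big(H^{\theta n-1+\theta}h_{j-1}^{\,n/2-\gamma}\big)=O\big(H^{\nu-1/2+O(\theta)}\big).$$
Step 4 divides each cell into $O(H^{\theta n/2})$ cells. Each query requires work $\varepsilon_*^{-\gamma}=O(H^{1-\mu+O(\theta)})$. The expected work of these steps is thus
$$O\big(H^{\nu+1/2-\mu+O(\theta)}\big).$$
By Eq. (2), $\nu+1/2-\mu<1$. A sufficiently small $\theta$ completes the proof. □

**Theorem 6.2.** *If $\gamma>n/4$, then $W(H)=O((\log H)^C)$.*

**Proof.** We claim that level $j$ of Algorithm 5.5 returns a point of $U$ at which $F\le F(x)$. Moreover, $F\le F(x)-h_j$ there if it is labeled decrease, and $\|\nabla F\|\le1-2^{-j-1}$ if it is labeled stationary.

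For $j=0$ this is Lemma 5.1. For $j\ge1$, the decreases are justified by (10) and Lemma 5.3. By (8), the call in Step 4 cannot decrease $G$ by $h_{j-1}=11\varepsilon_j$ within $U'$, so it returns a stationary label. Every point returned with this label lies within $2R_j$ of $x$, where the gradient of the penalty has norm at most $2^{-j-1}$. The claim follows by induction.

Choose $1<\beta<1/2+2\gamma/n$ and $h_j=h_*2^{\beta^j-1}$. Apart from its recursive calls, level $j$ has expected work
$$O\big(\sqrt{N_j}\,\varepsilon_j^{-\gamma}\big)=O\big(2^{jn/2}h_j^{n/2}h_{j-1}^{-n/4-\gamma}\big)=O\big(2^{jn/2-c\beta^{j-1}}\big)=O(1).$$
It makes at most two recursive calls, so its total expected work is $O(2^j)$. Run the first level $J$ with $h_J>H$ on $(f,0,\mathbb R^n)$. It must return a stationary label, and $J=O(\log\log H)$. □

### 6.2. Lower bounds

We draw a random landscape and fix a deterministic coarse-to-fine algorithm. Let $\mathcal S$ be the event that it stops, with work at most $B$, within distance $12$ of $P(T)$. Suppose that $\Pr(\mathcal S)\le1/2$ for every such algorithm. By Proposition 4.3, a randomized algorithm that succeeds with probability $2/3$, for $L=4$ and $\eta=1/4$, then exceeds work $B$ with probability at least $1/6$. After rescaling,
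$$W^\downarrow(64T)\ge cB.\tag{11}$$

Let $Z^K_\varepsilon=Z^K\cap Z_\varepsilon$. A query $(x,\varepsilon)$ *escapes* $K$ if a center of $Z_\varepsilon$ undercuts $Z^K_\varepsilon$ at $\xi_{Z^K_\varepsilon}(x)$. Let $\hat\varepsilon(K)$ be the tolerance of the first query that escapes $K$, or $0$ if there is none. By Lemma 4.1(2), a query that does not escape $K$ escapes no room that starts later. Since tolerances are nonincreasing,
$$\hat\varepsilon(K')\le\hat\varepsilon(K)\le d(K_{\rm top})\qquad\text{if }K'\text{ starts no earlier than }K.\tag{12}$$

Let $K=K_0\subset K_1\subset\dots\subset K_m=K_{\rm top}$ be the chain of ancestors of $K$. A point $\xi$ *visits* $K$ if $\Pi_{K_i}\xi$ is within $2\rho(K_i)$ of $K_{i-1}$ for $i=1,\dots,m$. A query visits $K$ if $\xi_{Z_\varepsilon}(x)$ does. By property 3 of Section 4.3, the rooms visited by one query form a chain.

For $i\ge1$, the *remainder* of $K_i$ is the part of its content that comes after the exit of $K_{i-1}$; rooms are ordered here by their starts. The remainder of $K_0$ is its content without its entrance. Thus $Z$ consists of $Z^K$, the entrance of $K$ and the remainders.

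**Lemma 6.3.** *Suppose that, conditionally on $Z^K$:*

1. *the slope of the entrance of $K$ is uniform in a $q$-dimensional ball of radius at least $\kappa/4$, where $q\ge2\gamma$;*
2. *each fixed point is within $2\rho(K_i)$ of the remainder of $K_i$ with probability at most $\pi_i$.*

*Let $D\ge0$ and $E,B_0,\dots,B_m>0$. Consider the event that $D<\hat\varepsilon(K)\le E$ and that, for every $i$, the queries visiting $K_i$ have total work at most $B_i$. Its probability is at most*
$$\sum_{i=0}^m(B_iE^\gamma+1)\pi_i+CB_0\max\{1,D\}^{\gamma-q/2}.\tag{13}$$

**Proof.** Condition on $Z^K$. Consider the *truncated run*, in which queries are answered from $Z^K_\varepsilon$. This run and its maximizers are now fixed. Count a query for $K_i$ if its tolerance is at most $E$ and its truncated maximizer $\xi$ visits $K_i$. End the run after the first query at which the work counted for some $K_i$ exceeds $B_i$. At most $B_iE^\gamma+1$ queries are counted for $K_i$.

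Let $\mathcal A$ be the event that, for some $i$, a query counted for $K_i$ has $\Pi_{K_i}\xi$ within $2\rho(K_i)$ of the remainder of $K_i$. The sum in (13) bounds $\Pr(\mathcal A)$.

Next consider the queries counted for $K$ that have tolerance above $D$ and keep the work counted for $K$ within $B_0$. Let $\mathcal B$ be the event that, for one of them, an undeleted center of the entrance undercuts $Z^K_\varepsilon$ at $\xi$.

To bound $\Pr(\mathcal B)$, let $a$ be the slope of the entrance. Write this center as $P(s)+u(1,a)$, and write $\Pi_K\xi=P(s)+(t,y)$. Then $2u+121\ge\varepsilon$, and Lemma 4.4 gives
$$\|(t,y)-u(1,a)\|\le1+\sqrt{2u+121}.$$
For $\varepsilon\ge1000$, the right side is at most $1.6\sqrt u\le0.08u$. Hence $t\ge\varepsilon/3$ and $\|y-ta\|\le2\sqrt t$. This confines $a$ to a fixed ball of radius $2/\sqrt t$. For any $\varepsilon$, the probability for one query is therefore at most $C\min\{1,\varepsilon^{-q/2}\}$. For $\varepsilon>D$, this is at most $C\varepsilon^{-\gamma}\max\{1,D\}^{\gamma-q/2}$. Summing, we bound $\Pr(\mathcal B)$ by the last term of (13).

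Suppose that the event in the lemma occurs and $\mathcal A$ does not. Before the first escaping query, the true and truncated runs have the same answers and maximizers. That query therefore belongs to the truncated run. Let $\xi$ be its truncated maximizer. Let $\xi'$ be the maximizer after adding the undeleted centers of the closed entrance. By Lemma 4.1(3), $\|\xi-\xi'\|\le\rho(K)$.

If a center in the remainder of $K_i$ undercut at $\xi$ or at $\xi'$, then by Lemma 4.4 it would lie within $2\rho(K_j)$ of $\Pi_{K_j}\xi$ for all $j\ge i$. The query would be counted for $K_i$, and $\mathcal A$ would occur. Thus $\xi'$ is the true maximizer, and the center that undercuts at $\xi$ belongs to the entrance. Applying Lemma 4.4 to this center shows that both $\xi$ and $\xi'$ visit $K$. The query is therefore counted for $K$ and keeps the counted work within $B_0$. Hence $\mathcal B$ occurs. □

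We will estimate $\pi_i$ with the following observation. If $(t,y)$ is within distance $r$ of $P(I)$, for a closed interval $I$, then $\|y-p(t')\|\le2r$, where $t'$ is the point of $I$ nearest to $t$. Suppose that $p(t')$ has density at most $b$ in a $q$-dimensional affine subspace. Then
$$\Pr\big(\operatorname{dist}((t,y),P(I))\le r\big)=O(br^q).\tag{14}$$
Also, a convex combination of two independent vectors with densities at most $b$ has density at most $2^qb$, since one weight is at least $1/2$.

**Theorem 6.4.** *If $n\ge2$ and $\nu>0$, then $W^\downarrow(H)\ge cH^{\nu/n}$ for large $H$.*

**Proof.** Let $\beta>0$ be small, and set
$$D=T^{1/n},\quad B=\beta D^\nu,\quad m=\lceil D^{(n-1)/2}\rceil,\quad\ell=T/(2m),\quad t_j=T/2+j\ell .$$
The only room is $K_{\rm top}$; write $\rho=\rho(K_{\rm top})$. Its entrance ends at time $T/2$, and its slope $a$ is uniform in the ball of radius $\kappa/2$. The path then interpolates the points $p(t_j)=aT/2+b_j$. Here $b_0=0$, and $b_1,\dots,b_m$ are independent and uniform in the ball of radius $\kappa\ell/2$.

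By (14), the randomness of $a$ gives $\pi_0=O(T^{-(n-1)/2})$. Lemma 6.3, with $E=d(K_{\rm top})$ and $B_0=B$, yields
$$\Pr(\mathcal S,\ \hat\varepsilon(K_{\rm top})>D)\le C\beta+o(1).$$
On $\mathcal S$, at most $BD^\gamma\le\beta m$ queries have tolerance at most $D$. Call them *fine*.

For a query at $x$, let $\bar x$ be the projection of $\xi_{Z^{K_{\rm top}}}(x)$ onto $K_{\rm top}$. Choose $j$ uniformly from $\{0,\dots,m-1\}$. The probability that $\mathcal S$ occurs and some fine query has $|\bar x^1-t_j|<\ell/2$ is at most $\beta$.

Compare the true run with the run in which the path is cut off at $t_j$. On $\mathcal S$, outside the two exceptional events above, the first query with a different answer must be fine. By Lemmas 4.1 and 4.4, its point $\bar x$ is within $2\rho$ of the omitted path. Since $\rho=o(\ell)$, it follows that $\bar x^1\ge t_j+\ell/2$.

At such times, $p$ has density $O(\ell^{-(n-1)})$, conditionally on the path up to $t_j$. By (14), each of the first $\lfloor\beta m\rfloor$ fine queries of the cut-off run has these two properties with probability $O((\rho/\ell)^{n-1})=O(1/m)$.

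Finally, the output of the cut-off run is independent of $b_m$, so it is within $12$ of $P(T)$ with probability $o(1)$. Altogether $\Pr(\mathcal S)\le C\beta+o(1)$, with $C$ independent of $\beta$. Now use (11). □

**Theorem 6.5.** *Suppose that one of the following holds:*

*(a) $\nu>0$ and $\mu\le\min\{(\nu-1)/2,\ (n+15)/32\}$;*

*(b) $n\ge13000$ and $\gamma\le\gamma_*(n)$.*

*Then, for every $\delta>0$, we have $W^\downarrow(H)\ge cH^{1-\delta}$ for large $H$.*

**Proof.** In case (b), Eq. (2) gives $\mu\le\sqrt{(n-1)/2}\le\nu$, and hence $\nu>80$. In both cases, therefore,
$$\nu\ge3,\qquad1\le\mu\le\nu-\tfrac12,\qquad2\mu-1\le(n-1)/16.\tag{15}$$
Assume $\delta<1/2$ and set $B=T^{1-\delta}$. We will show that $\Pr(\mathcal S)\to0$.

*Nested rooms.* Take lengths $\ell_J>\dots>\ell_0>\ell_{-1}$ and a $q$-dimensional subspace $\mathcal V\subset\mathbb R^{n-1}$. A room of level $j$ that starts at $s$ is
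$$P(s)+\{(t,y)\mid0\le t\le\ell_j,\ y\in\mathcal V,\ \|y\|\le\kappa\min\{t,\ell_{j-1}\}\}.$$
Its entrance ends at $s+\ell_{j-1}$, and its exit is $s+\ell_j$. If $j\ge1$, it has $\lfloor(\ell_j/\ell_{j-1}-1)/2\rfloor$ children of level $j-1$, starting at $s+\ell_{j-1},s+3\ell_{j-1},\dots$.

At the end of the entrance, at each later start of a child, and at the exit, we choose the *offset* $p(t)-p(s)$ independently and uniformly in the ball of $\mathcal V$ with radius $\kappa\ell_{j-1}/4$. Inside the children we proceed recursively. The remaining pieces of the path, called *transits*, are straight.

Below, $J$ does not depend on $T$. The ratios $\ell_j/\ell_{j-1}$, $\ell_{j-1}/\sqrt{\ell_j}$ and $\ell_{j-2}/\sqrt{\ell_j}$ grow as positive powers of $T$. For large $T$, the path is then $\kappa$-Lipschitz and the properties in Section 4.3 hold. There are at least $c\ell_J/\ell_j$ rooms of level $j$.

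In Lemma 6.3, a room of level $j\ge1$ admits the bound
$$\pi=O\big((\ell_{j-2}/\ell_{j-1})^q+(\sqrt{\ell_j}/\ell_{j-2})^q\big).\tag{16}$$
Indeed, only $O(1)$ children and transits are close in time to a fixed point. A child in the remainder has width $O(\ell_{j-2})$ and an unrevealed offset, which gives the first term. Each end of a transit in the remainder involves its own unrevealed offset, of radius at least $\kappa\ell_{j-2}/4$. Thus (14) gives the second term. For level $0$, the same argument gives $\pi=O((\sqrt{\ell_0}/\ell_{-1})^q)$.

When successive lengths satisfy $\ell_{i-1}=\ell_i^{3/4}$, these bounds are $O(\ell_j^{-q/16})$ and $O(\ell_0^{-q/4})$, respectively.

*The landscape.* The entrance of $K_{\rm top}$ has a slope $a$ that is uniform in the ball of radius $\kappa/2$. It ends at an independent time $s$, uniform in $[T/8,T/4]$. The top room has two children.

The first child, the *sheet*, starts at $s$. It uses the subspace $\mathcal V$ on which the last coordinate vanishes, so $q=n-2$. Set $\Lambda=T^{2/3}$, and define $w$ by
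$$\frac{\Lambda}{\sqrt T}\Big(\frac w{\sqrt T}\Big)^{n-2}=T^\mu.\tag{17}$$
By (15), $T^{1/2}\le w\le T^{3/5}$. The lengths of the sheet are $\ell_J=\Lambda$, $\ell_{J-1}=w$, and then successive $3/4$ powers. We let $\ell_0$ be the first one that is at most $T^{1/10}$.

We make one modification. The sheet itself is prolonged to length $2\Lambda$, and its last transit ends at an independent exit time $e$, uniform in $[s+\Lambda,s+2\Lambda]$. From $e$ until $s+5\Lambda$, the path follows an *exit segment* with direction $e_1+\kappa e_n$. This meets the overhang requirement of Section 4.2. Conditioning on $e$ where needed, we get from (16) and its level-$0$ version
$$\pi=O(T^{-(n-2)/160})\tag{18}$$
for the sheet and all rooms in it.

A straight transit then leads to the second child, the *corridor*. Its apex is $(T/2,b)$, with $b$ independent and uniform in the ball of radius $\kappa T/16$. The slope of this transit is at most $\kappa$ for large $T$. The corridor uses $q=n-1$. Define $\theta>0$ by
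$$\theta(n-1)=\min\{(\nu-1)/2,\ (n-1)/16\}.$$
Its own sequence of lengths is
$$\ell_J=T/2,\qquad\ell_{J-1}=T^{1/2+2\theta},\qquad\ell_{J-2}=T^{1/2+\theta},$$
followed by successive $3/4$ powers. Here $\ell_0$ is the first one that is at most $T^{\delta/4}$. Substitution in (16) and its level-$0$ version gives
$$\pi=O(T^{-\theta(n-1)})\ \text{ at level }J,\qquad\pi=O(\ell_j^{-(n-1)/16})\ \text{ at levels }j<J.\tag{19}$$

We now force the tolerance down in three stages. Each conclusion holds on $\mathcal S$ outside an event of probability $o(1)$.

*Stage 1: $\hat\varepsilon(K_{\rm top})\le T^{1/\nu}$.* The apex $(s,sa)$ of the sheet has density $O(T^{-n})$. By (15) and (17), a fixed point is within $2\rho(K_{\rm top})=O(\sqrt T)$ of the sheet with probability
$$O(\Lambda w^{n-2}\sqrt T\,T^{-n})=O(T^{\mu-n/2})=O(T^{-1-\gamma}).$$
For the corridor, the probability is $O(T^{(2\theta-1/2)(n-1)})=O(T^{-1-\gamma})$. For the path between them, condition on everything except $a$ and $b$. Then (14) gives $O(T^{-(n-1)/2})$, which is smaller.

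Apply Lemma 6.3 to $K_{\rm top}$, with $B_0=B$, $E=d(K_{\rm top})$ and $D=T^{1/\nu}$. The bound (13) is $O(T^{-\delta})$.

*Stage 2, in case (b) only: $\hat\varepsilon(K)\le T^{0.45/\nu}$ for a room $K$ in the sheet.* Choose $K$ uniformly among the rooms of level $0$ in the sheet. There are at least $cT^{17/30}$ of them, and a query visits at most one. By Markov's inequality, we may assume that the queries visiting $K$ have work at most $B_0=T^{13/30}$. For the proper ancestors of $K$, we take $B_i=B$.

We claim that all $\pi_i$ are $O(T^{-\mu})$. For the sheet and the rooms in it, this follows from (18), because $(n-2)/160\ge\sqrt{(n-1)/2}\ge\mu$.

The remainder of the top room has three parts. Suppose first that a fixed point is within $O(\sqrt T)$ of the exit segment. Its last coordinate determines the time elapsed since the exit, up to $O(\sqrt T)$. Its first coordinate then determines $e$, and its other coordinates determine the exit offset, to the same accuracy. By (17), this has probability $O(T^{-\mu})$. Second, $p(s+5\Lambda)$ has conditional density $O(\Lambda^{-1}w^{-(n-2)})$, and so does $b$. Thus (14) gives the same bound for the transit. Third, the corridor contributes $O(T^{-1-\gamma})=O(T^{-\mu})$. The claim follows.

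By Stage 1 and (12), we can apply Lemma 6.3 with $E=T^{1/\nu}$. Take $D=T^{0.45/\nu}$. Since $BE^\gamma=T^{\mu-\delta}$, the sum in (13) tends to zero. So does the last term, which is $O(T^{13/30-0.45(\nu-1/2)/\nu})$.

Set $E_*=T^{1/\nu}$ in case (a) and $E_*=T^{0.45/\nu}$ in case (b). By (12), every room of the corridor now has $\hat\varepsilon\le E_*$. Moreover,
$$TE_*^\gamma\le T^{\theta(n-1)}.\tag{20}$$
In case (a), the exponent on the left is $\mu\le(\nu-1)/2$. In case (b), it is $0.55+0.45\mu\le(\nu-1)/2$. In both cases it is at most $\mu\le(n-1)/16$.

*Stage 3: some room of the corridor is never escaped.* Choose a room $K_0$ of level $0$ in the corridor uniformly, and let $K_j$ be its ancestor of level $j$. There are at least $cT/\ell_j$ rooms of level $j$. By Markov's inequality, we may assume for every $j\le J$ that the queries visiting $K_j$ have work at most
$$B_j=\ell_jT^{-\delta/2}.$$

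For $j=J-1,\dots,0$, apply Lemma 6.3 to $K_j$ with
$$E=\min\{E_*,\ell_j^{2/\nu}\},\qquad D=\begin{cases}\ell_j^{1/\nu},&j\ge1,\\0,&j=0.\end{cases}$$
The inequality $\hat\varepsilon(K_j)\le E$ holds initially because $T\le\ell_{J-1}^2$. It then holds inductively, by (12) and $\ell_{j+1}\le\ell_j^2$.

We check that (13) tends to zero. The top room has an empty remainder. All the other $\pi_i$ tend to zero. By (19) and (20), the corridor contributes $B_JE^\gamma\pi_J=O(T^{-\delta/2})$. For $j\le i<J$, (15) and (19) give
$$B_iE^\gamma\pi_i=O\big(T^{-\delta/2}\ell_i^{\,2\mu-1-(n-1)/16}\big)=O(T^{-\delta/2}).$$
The last term of (13) is $O(T^{-\delta/2})$ for $j\ge1$ and $O(T^{-\delta/4})$ for $j=0$.

We conclude that $\hat\varepsilon(K_0)=0$. The run then coincides with the run answered from $Z^{K_0}_\varepsilon$. The output of that run is independent of the exit offset of the corridor, so it is within $12$ of $P(T)$ with probability $o(1)$. Hence $\Pr(\mathcal S)\to0$, and (11) completes the proof. □

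### 6.3. Thresholds

**Corollary 6.6.** *Under Assumption 3.1, with $n$ and $\gamma$ fixed:*

1. *For $n\ge2$, we have $W^\downarrow(H)\le H^{o(1)}$ if and only if $\gamma\ge(n-1)/2$.*
2. *For $n\ge13000$, we have $W^\downarrow(H)=H^{1-o(1)}$ if and only if $\gamma\le\gamma_*(n)$.*
3. *If $n\ge21$ and $\gamma\le1$, then $W^\downarrow(H)=H^{1-o(1)}$.*
4. *If $n\ge53$ and $n/4<\gamma\le(n+1)/4$, or if $n\ge13000$ and $n/4<\gamma\le\gamma_*(n)$, then*
$$W(H)=O((\log H)^C)\qquad\text{and}\qquad W^\downarrow(H)=H^{1-o(1)}.$$

**Proof.** Parts (1) and (2) combine Theorems 6.1, 6.4 and 6.5. In (3), we have $\nu\ge9$ and $\mu\le10/9$. In the first case of (4), we have $\nu\ge12.5$ and $\mu\le2.08$. Condition (a) of Theorem 6.5 holds in both. The second case of (4) follows from (2), and the bound on $W(H)$ is Theorem 6.2. □

A polynomial gap already occurs in small dimensions. Take five design parameters, as in [13]. Take $\gamma=3/2$, which corresponds to first-order time stepping combined with a second-order discretization in one space dimension. Then every coarse-to-fine algorithm needs worst-case work at least $cH^{1/10}$, whereas Algorithm 5.5 needs polylogarithmic expected work.

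## 7. Conclusion

We have shown that the worst-case benefit of tightening the simulation tolerance is governed by two thresholds in the work exponent of the solver. For $n\ge2$, the total work can be reduced to $H^{o(1)}$ exactly when $\gamma\ge(n-1)/2$. For $n\ge13000$, a power of $H$ can be saved exactly when $\gamma>\gamma_*(n)$. Returning to coarse simulations gives polylogarithmic work already for $\gamma>n/4$. The order in which tolerances are used can therefore account for almost the entire complexity of the problem.

These are asymptotic worst-case results for unconstrained problems. Our upper bounds assume known error and smoothness bounds, and their constants grow rapidly with $n$. They do not predict the savings on a particular building model. The exact exponent of $W^\downarrow(H)$ between the two thresholds remains open, as does the smallest dimension from which $\gamma_*(n)$ is sharp.
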